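# Context-Dependent Kernels with Small Context Weight: A Short Proof of Uniqueness and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sahbi, Audibert and Keriven define a context-dependent kernel (CDK) on a finite set by minimizing an energy built from a dissimilarity matrix and nonnegative adjacency matrices. Their main result states that the minimizer is unique and that an explicit iteration converges to it in $L_1$ at rate $\zeta e^{\zeta}$, where $\zeta$ measures the weight of the context. They assume $\zeta e^{\zeta}<1$ and a lower bound on a normalizing constant.

We give a short proof that uses only compactness and the inequality $e^s\ge 1+s$. It requires only $\zeta<1$ and gives the rate $\zeta$. We write the energy in two copies of the unknown kernel, and a single contraction estimate then yields existence, uniqueness, optimality and convergence. We also recover positive definiteness when the context-free kernel is positive definite, as it is for distinct Euclidean features.

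**Index Terms**—Kernel Design, Context-Dependent Kernels, Entropic Regularization, Fixed Points, Bi-Convex Relaxation.

## 1 INTRODUCTION

Context-dependent kernels [1], [2] compare two interest points through their own features and through the similarity of their neighbors. The kernel minimizes the sum of a linear fidelity term, a quadratic context term and a negative entropy. It is computed by iterating a normalized exponential, or softmax, map. The main result of [1], its Proposition 1, justifies this computation when the context weight is small. Its Proposition 2 deduces that the kernel is positive definite on data without duplicates.

Two families of more general results bear on this problem. The first studies softmax through its derivatives. The author of [3] bounds its Jacobian and shows that it is $1/2$-Lipschitz in every $L_p$-norm. The author of [4] obtains sharp spectral conditions for softmax composed with an affine map to be a Euclidean contraction. For symmetric interactions, a separate estimate on the Hessian of the entropy identifies the fixed point with the unique optimizer. Specialized to CDKs, [3] and [4] together imply Proposition 1 of [1], with better constants.

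The second family replaces a quadratic form by a bilinear form in two copies of the unknown. This device appears in quadratic programming [5], in Lyapunov functions for parallel neural dynamics [6], and in entropic Gromov–Wasserstein problems [7]. The authors of [5] and [7] show that it leaves the optimal value unchanged when the quadratic term being minimized is concave. The context term of a CDK generally lacks this property (see Section 3).

### 1.1 Motivation

The proof in [1] has two parts. The first excludes minimizers on the boundary and derives the fixed-point equation with a Lagrange multiplier. The second proves contraction by combining a property of projections on the $L_1$-sphere with a Taylor estimate. The shortest proof we can assemble from the literature replaces the second part by the Jacobian bound of [3]. That proof still needs two differential computations and a boundary argument. Our aim is to remove all three.

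### 1.2 Contribution

Our proof rests on two observations.

- When the energy is written in two copies of the kernel, each copy in a minimizing pair is the update of the other. If the update is a contraction, the copies coincide. Contraction thus takes the place of the concavity assumed in [5], [7], and proves optimality as well as convergence.
- To compare two updates, one may assume by symmetry that their normalizing constants are in the favorable order. Normalization then costs nothing, and contraction follows from an entrywise inequality.

The doubling device is borrowed from [5]–[7], and Gibbs' inequality is classical. Ratio bounds for exponential weights are familiar from [8], and turning an entrywise lower bound into an $L_1$ bound is Doeblin's minorization argument. Our contribution is the proof obtained by combining these tools. We claim no priority for the improved constants.

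Section 2 states the problem and proves both propositions of [1]. Section 3 compares the proofs and discusses constants and assumptions. Section 4 concludes.

## 2 CONTEXT IN KERNEL DESIGN

### 2.1 Context

Let $\mathcal X$ be a nonempty finite set of interest points. All matrices are real and indexed by $\mathcal X\times\mathcal X$. Inequalities between matrices, $\exp$, $\log$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $0\log 0=0$. A prime denotes transposition, $u$ is the matrix of ones, and $\langle K,M\rangle=\operatorname{Tr}(KM')=\sum_{x,y}K_{x,y}M_{x,y}$.

The data are a dissimilarity matrix $D$, weights $\alpha\ge0$ and $\beta>0$, and finitely many adjacency matrices $P_{\theta,\rho}\ge0$, which need not be symmetric. In the application of [1], $P_{\theta,\rho}$ records which points lie in sector $\theta$ and band $\rho$ around each point. The matrix $D$ is arbitrary until Section 2.4.

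### 2.2 Context-Dependent Kernel Design

Let $\mathcal B=\{K: K\ge0,\ \|K\|_1=1\}$. The problem posed in [1] is to minimize over $\mathcal B$ the energy

$$
F(K)=\operatorname{Tr}(KD')+\beta\operatorname{Tr}(K\log K')-\alpha\sum_{\theta,\rho}\operatorname{Tr}(KP_{\theta,\rho}K'P_{\theta,\rho}'). \tag{1}
$$

Define

$$
T(K)=\frac\alpha\beta\sum_{\theta,\rho}\big(P_{\theta,\rho}KP_{\theta,\rho}'+P_{\theta,\rho}'KP_{\theta,\rho}\big),
\qquad
\zeta=\frac\alpha\beta\sum_{\theta,\rho}\big\|P_{\theta,\rho}uP_{\theta,\rho}'+P_{\theta,\rho}'uP_{\theta,\rho}\big\|_\infty ,
$$

$$
G(K)=\exp\big(-D/\beta+T(K)\big),\qquad \psi(K)=\frac{G(K)}{\|G(K)\|_1}.
$$

The context-dependent kernels are the iterates

$$
K^{(0)}=\frac{\exp(-D/\beta)}{\|\exp(-D/\beta)\|_1},\qquad K^{(t)}=\psi(K^{(t-1)}). \tag{2}
$$

The linear map $T$ preserves entrywise inequalities and satisfies $T(u)\le\zeta u$. The identity $\langle K,PMP'\rangle=\langle P'KP,M\rangle$ shows that $T$ is self-adjoint and that

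$$
\frac{F(K)}{\beta}=h(K)-\frac12\langle K,T(K)\rangle,\qquad\text{where } h(K)=\langle K,\ D/\beta+\log K\rangle. \tag{3}
$$

### 2.3 Solution

**Proposition 1:** *If $\zeta<1$, then $F$ has a unique minimizer $\tilde K$ on $\mathcal B$. It is the unique fixed point of $\psi$, and*

$$
\|K^{(t)}-\tilde K\|_1\le\zeta^{\,t}\,\|K^{(0)}-\tilde K\|_1\qquad(t\ge1). \tag{4}
$$

Proposition 1 of [1] assumes $L=\zeta e^\zeta<1$ and $\|\exp(-D/\beta)\|_1\ge2$, and has $L^t$ in place of $\zeta^t$. Since $\zeta\le L$, it is contained in the statement above, and its second assumption is unnecessary.

*Proof:* On $\mathcal B\times\mathcal B$, consider

$$
\Phi(K,M)=h(K)+h(M)-\langle K,T(M)\rangle .
$$

This function is symmetric, and $\Phi(K,K)=2F(K)/\beta$ by (3). It is continuous on a compact set, so it attains its minimum. By the definition of $\psi$,

$$
\Phi(K,M)=\big\langle K,\ \log K-\log\psi(M)\big\rangle+h(M)-\log\|G(M)\|_1 . \tag{5}
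$$

For $k\ge0$ and $q>0$ we have $k\log(k/q)\ge k-q$, with equality only for $k=q$. This is clear for $k=0$, and otherwise it is $e^s\ge1+s$ at $s=\log(q/k)$. Summing over entries gives Gibbs' inequality: the first term of (5) is nonnegative and vanishes exactly at $K=\psi(M)$. The other terms do not depend on $K$. By symmetry, every minimizer $(K,M)$ of $\Phi$ therefore satisfies

$$
K=\psi(M)\quad\text{and}\quad M=\psi(K). \tag{6}
$$

**Lemma 1:** *For all $K,M\in\mathcal B$, we have $\|\psi(K)-\psi(M)\|_1\le\zeta\|K-M\|_1$.*

Since $\zeta<1$, the lemma forces $K=M$ in (6), and it allows $\psi$ at most one fixed point. Hence $\Phi$ has exactly one minimizer, namely $(\tilde K,\tilde K)$ with $\tilde K=\psi(\tilde K)$. Restricting $\Phi$ to the diagonal shows that $\tilde K$ is the only minimizer of $F$. Applying the lemma $t$ times gives (4). ∎

*Proof of Lemma 1:* By symmetry, assume $\|G(M)\|_1\le\|G(K)\|_1$. The entries of $K-M$ sum to zero, so its positive entries sum to $\delta=\frac12\|K-M\|_1$. In particular $K\le M+\delta u$, whence $T(K)\le T(M)+\zeta\delta u$ and $G(M)\ge e^{-\zeta\delta}G(K)$. It follows that

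$$
\psi(M)\ \ge\ e^{-\zeta\delta}\,\psi(K)\ \ge\ (1-\zeta\delta)\,\psi(K).
$$

Thus $\psi(K)-\psi(M)\le\zeta\delta\,\psi(K)$, and the positive entries of $\psi(K)-\psi(M)$ sum to at most $\zeta\delta$. That sum equals $\frac12\|\psi(K)-\psi(M)\|_1$. ∎

### 2.4 Positive Definiteness

A symmetric matrix $K$ is positive definite if $V'KV>0$ for every $V\ne0$, and positive semi-definite if $V'KV\ge0$ for every $V$.

**Proposition 2:** *Suppose that $\exp(-D/\beta)$ is positive definite. Then every $K^{(t)}$ is positive definite. If $\zeta<1$, so is $\tilde K$.*

The proof in [1] uses the same hypothesis. It holds when $D_{x,y}=\|f_x-f_y\|_2^p$ for distinct Euclidean feature vectors $f_x$ and $p\in\{1,2\}$, which covers both readings of the distance in [1]. Indeed, $v\mapsto e^{-\|v\|_2^p/\beta}$ is the Fourier transform of an everywhere positive density $m$, Cauchy for $p=1$ and Gaussian for $p=2$. Since distinct characters are linearly independent,

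$$
V'\exp(-D/\beta)\,V=\int\Big|\sum_xV_x\,e^{\mathrm i\,w\cdot f_x}\Big|^2m(w)\,dw>0\qquad(V\neq0).
$$

We keep the induction and the limiting argument of [1]. In the induction step, the classical formula for log-normal moments replaces their power series and Schur products.

*Proof:* Let $K$ be positive semi-definite. Then so is $A=T(K)$, which is therefore the covariance matrix of a centered Gaussian vector $\xi$. Let $\Lambda$ be the random diagonal matrix with entries $\lambda_x=\exp(\xi_x-A_{x,x}/2)>0$. Since $\mathbb E[\lambda_x\lambda_y]=e^{A_{x,y}}$, we have

$$
G(K)=\mathbb E\big[\Lambda\,\exp(-D/\beta)\,\Lambda\big].
$$

This is an average of positive definite matrices, so $\psi(K)$ is positive definite. By induction, all the $K^{(t)}$ are positive definite. If $\zeta<1$, their limit $\tilde K$ is positive semi-definite, and then $\tilde K=\psi(\tilde K)$ is positive definite. ∎

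## 3 DISCUSSION

**Comparison.** The table lists the ingredients of each route to Proposition 1.

| Route | Contraction | Link between minimizer and fixed point |
|---|---|---|
| [1] | Projection on the $L_1$-sphere, partial derivatives of $G$, Taylor estimate, bound on $G$ | Boundary exclusion, Lagrange multiplier |
| [3] with [4] | Softmax Jacobian, operator norm bounds, mean value inequality | Hessian estimate, boundary exclusion, first-order conditions |
| Section 2.3 | One entrywise inequality | Gibbs' inequality and the same contraction |

**Constants.** The route through [3] and [4] gives the range $\zeta<2$ and the rate $\zeta/2$. These are not needed for the theorem of [1], but a few more lines obtain them here. The estimate is the known hyperbolic tangent bound on total variation [9, Theorem 5.1].

Let $K,M\in\mathcal B$ with $\psi(K)\ne\psi(M)$, and let $\delta=\frac12\|K-M\|_1$. Let $s>r$ be the masses that $\psi(K)$ and $\psi(M)$ give to the set of entries where the former is larger. Put $a=\sqrt{s(1-r)}$ and $b=\sqrt{r(1-s)}$, so that $a+b\le1$ by the arithmetic–geometric mean inequality. As in Lemma 1, $G(M)\ge e^{-\zeta\delta}G(K)$ and $G(K)\ge e^{-\zeta\delta}G(M)$. Summing the first inequality over that set and the second over its complement, and multiplying, gives $b\ge e^{-\zeta\delta}a$. Hence

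$$
\tfrac12\|\psi(K)-\psi(M)\|_1=s-r=a^2-b^2\le\frac{a-b}{a+b}\le\tanh\frac{\zeta\delta}{2}\le\frac{\zeta\delta}{2}.
$$

So Lemma 1 holds with $\zeta/2$ in place of $\zeta$. Both propositions then hold with the same replacement, by the same proofs.

**Assumptions.** Two conventions that we have made explicit are also needed for the statements of [1].

The first is that features are distinct, which is how we read the exclusion of duplicates in [1, Section 1.2]. Two equal features give $K^{(0)}$ two equal rows, so it is singular.

The second is that adjacency matrices are nonnegative. Take two points at dissimilarity $d>0$, any $\alpha>0$, and the single signed matrix $P=vv'$ with $v=(1,-1)'$. Then $\zeta=L=0$ and $\|\exp(-D/\beta)\|_1\ge2$, so the convergence bound would force $K^{(1)}=K^{(2)}$. However, $s_t=v'K^{(t)}v$ satisfies

$$
s_0=\tanh\frac{d}{2\beta},\qquad s_{t+1}=\tanh\Big(\frac d{2\beta}+\frac{2\alpha}{\beta}s_t\Big),
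$$

and this sequence is strictly increasing.

## 4 CONCLUSION

For nonnegative adjacency matrices and $\zeta<1$, one entrywise estimate shows that the CDK update is a contraction. Doubling the unknown turns that estimate into a proof that the limit of the iteration is the unique global minimizer of the energy. The limit inherits positive definiteness from the context-free kernel whenever the latter has it. This recovers both propositions of [1] without differentiating either the energy or the update.

## REFERENCES

[1] H. Sahbi, J.-Y. Audibert, and R. Keriven, "Context-dependent kernels for object classification," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 33, no. 4, pp. 699–708, 2011.

[2] H. Sahbi, J.-Y. Audibert, J. Rabarisoa, and R. Keriven, "Robust matching and recognition using context-dependent kernels," in *Proc. ICML*, 2008.

[3] P. Nair, "Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms," *Trans. Machine Learning Research*, 2026; arXiv:2510.23012.

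[4] T. Wang, "Sharp spectral thresholds for logit fixed points," arXiv:2605.15651, 2026.

[5] H. Konno, "Maximization of a convex quadratic function under linear constraints," *Mathematical Programming*, vol. 11, pp. 117–127, 1976.

[6] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Physical Review A*, vol. 40, pp. 501–504, 1989.

[7] T. Séjourné, F.-X. Vialard, and G. Peyré, "The unbalanced Gromov Wasserstein distance: Conic formulation and relaxation," in *Proc. NeurIPS*, 2021; arXiv:2009.04266.

[8] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[9] S. N. Cohen and E. Fausti, "Hyperbolic contractivity and the Hilbert metric on probability measures," arXiv:2309.02413.
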